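# The Phase Transition for Random Quantified XOR-Formulas, One Clause at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Creignou, Daudé and Egly described the phase transition for random XOR-formulas with prefix $\forall\exists$ and with $a$ universal and $e$ existential variables per clause. For $e=2$ the transition is coarse, with explicit distribution functions. For each fixed $e\ge3$ it is sharp, and its threshold is that of the unquantified problem. We give short, self-contained proofs of both theorems by estimating the effect of one additional clause. Neither a Poisson limit theorem nor a sharp threshold theorem is used. For $e=2$ and any fixed clause density below $1/2$, the proof also gives an error term $O(1/n)$, where $n$ is the number of existential variables.

## 1. Introduction

Random systems of parity equations are among the best understood models of the satisfiability transition. With two variables per equation, the probability of satisfiability decreases gradually as equations are added (Kolchin, 1999; Creignou & Daudé, 2003). Generating functions describe it even near the critical density (Daudé & Ravelomanana, 2008; Pittel & Yeum, 2010). With three or more variables the drop is abrupt. Creignou and Daudé (2003) derived this from the criterion of Friedgut and Bourgain (Friedgut, 1999). The critical ratio was determined by Dubois and Mandler (2002) and Pittel and Sorkin (2016), and Coja-Oghlan, Kang, Krieg, and Rolvien (2023) gave a shorter derivation.

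Creignou, Daudé, and Egly (2007) extended this picture to formulas $\forall X\exists Y\,\varphi(X,Y)$ drawn from the model of Chen and Interian (2005). Their main result, Theorem 3.4, gives the limiting probability of truth when each clause has $e=2$ existential variables. Its proof passes to a model with independent edges and invokes the Poisson limit law for the number of cycles (Erdős & Rényi, 1960; Janson, 1987; Takács, 1988). It then uses an extension of that law to labelled graphs, and classifies the labellings of a cycle by multinomial sums. The extension is stated without proof, and the sums are evaluated for $a=1$. Their Theorem 4.1 treats $e\ge3$ by a reduction to the sharp threshold theorem for unquantified formulas.

We prove both theorems in full without these ingredients. For $e=2$ we compute the probability that the next clause is the first to make the formula false. A count of paths gives matching upper and lower bounds. The result is a linear recurrence, whose solution is the distribution function for all values of the parameters at once. For $e\ge3$ we show that linear dependencies among the clauses are long. Once a dependency has an appreciable probability, symmetry forces every further clause to have a comparable probability of being redundant, and Chebyshev's inequality finishes the proof.

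Both arguments have antecedents. The closest one to the first is the rate equation that Ben-Naim and Krapivsky (2005) wrote for the probability that an evolving graph is acyclic, under the assumption that cycles arise independently. Janson (1987) had studied the arrival of cycles rigorously as a point process. We establish the rate equation directly, with labels, by a deletion step in the spirit of Boppana and Spencer (1989). The second argument follows the principle that a code of large minimum distance has a sharp threshold, which Tillich and Zémor (2000) proved by isoperimetry (see also Pfister, Sprumont, & Zémor, 2025). Our symmetry identity is a fixed-size form of the one behind the area theorem for erasure channels (see Kudekar et al., 2017). Variance bounds have also recently been used to prove sharpness for ordinary $k$-SAT (OpenAI, 2026; Gamarnik, 2026). None of these results is used in our proofs.

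Section 2 presents the model. Section 3 deals with $e=2$ and Section 4 with $e\ge3$.

## 2. QXOR, XOR and Rank

### 2.1 Notation

Let $X=(x_1,\dots,x_m)$ be the universal variables and $Y=(y_1,\dots,y_n)$ the existential ones, where $m\ge a\ge0$ and $n\ge e$. Clause number $i$ is the following equation over $GF(2)$:

$$E_i\cdot Y=g_i(X),\qquad\text{where } g_i(X)=A_i\cdot X\oplus\varepsilon_i .$$

Here $E_i$ is uniform among the vectors of $GF(2)^n$ with $e$ ones, $A_i$ is uniform among the vectors of $GF(2)^m$ with $a$ ones, and $\varepsilon_i$ is a uniform bit. All these choices are independent. We call $E_i$ the *row* of the clause and the affine function $g_i$ its *label*.

Let $F_t$ be the conjunction of the first $t$ clauses under the prefix $\forall X\exists Y$. The property (a,e)-QXOR-SAT is the truth of this formula, and we write

$$P_t=\Pr(F_t\text{ is true}).$$

Thus $P_0=1$ and $P_t$ is nonincreasing in $t$. The case $a=0$ is the unquantified property e-XOR-SAT.

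As in Janson, Łuczak, and Ruciński (2000), a sequence $L^*(n)$ is a *sharp threshold* if, for every $\eta>0$, we have $P_L\to1$ for $L\le(1-\eta)L^*$ and $P_L\to0$ for $L\ge(1+\eta)L^*$. The transition is *coarse* if $P_L$ stays bounded away from both 0 and 1 while $L$ grows by some constant factor greater than 1.

### 2.2 Bounds in Terms of the Rank

Let $Z_t=t-\operatorname{rank}(E_1,\dots,E_t)$. The image of the map $Y\mapsto(E_i\cdot Y)_{i\le t}$ has codimension $Z_t$ in $GF(2)^t$. If $Z_t=0$, the map is onto and $F_t$ is true. If $F_t$ is true, then taking $X=0$ shows that the image contains $(\varepsilon_i)_{i\le t}$, a uniform vector independent of the rows. Hence

$$\Pr(Z_t=0)\ \le\ P_t\ \le\ \mathbb E\,2^{-Z_t}. \tag{1}$$

These bounds appear in Creignou et al. (2007). We need them only in Section 4.

## 3. The Case $e=2$

### 3.1 Adding One Clause

We view a formula as a multigraph on $\{y_1,\dots,y_n\}$, in which the clause $y_u\oplus y_v=g$ is an edge with label $g$.

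**Lemma 3.1** *Suppose that a clause is added to a true formula $F$.*

*(i) If its endpoints lie in different components of $F$, the new formula is true.*

*(ii) If its endpoints are joined by a path of $F$, let $s$ be the sum of its label and the labels on that path. The new formula is false if and only if $s$ is not the zero function.*

**Proof:** For (i), fix $X$ and a solution $Y$ of the old clauses. Complementing all variables in the component of one endpoint preserves the old clauses and changes the left side of the new one. So one of these two solutions satisfies the new clause. For (ii), add up the equations along the path. This shows that, given the old clauses, the new one is equivalent to $s(X)=0$. ∎

The labels will enter the analysis only through the numbers

$$b_l=\Pr(g_1\oplus\dots\oplus g_l\text{ is not the zero function}).$$

### 3.2 The Rate at Which Formulas Become False

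For $0\le c<\frac12$, put

$$h(c)=\sum_{k\ge1}b_{k+1}(2c)^k .$$

**Proposition 3.2** *Let $e=2$ and fix $0<\gamma<1$. For all integers $t$ with $0\le 2t\le\gamma n$,*

$$P_t-P_{t+1}=\frac{h(t/n)}{n}\,P_t+O(n^{-2}),$$

*where the implied constant depends only on $\gamma$.*

**Proof:** The left side is the probability that $F_t$ is true and $F_{t+1}$ is false. By symmetry we may assume that clause $t+1$ has endpoints $y_1$ and $y_2$.

*Counting routes.* A *route* of length $k$ consists of a path with $k$ edges from $y_1$ to $y_2$ in the complete graph, together with a sequence of distinct indices $i_1,\dots,i_k\le t$. The route is *present* if, for each $j$, clause $i_j$ lies on the $j$th edge of the path. Let $w_k$ be the expected number of present routes of length $k$. For $k\le t$, using falling factorials,

$$w_k=\frac{(n-2)_{k-1}\,(t)_k}{\binom n2^{k}}=\frac1{n-1}\prod_{j=0}^{k-1}\left[\Big(1-\frac j{n-1}\Big)\frac{2(t-j)}n\right].$$

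The $j$th bracket lies in $[0,2t/n]$ and is within $4j/n$ of $2t/n$. Replacing the brackets by $2t/n$ one at a time gives

$$0\ \le\ (2t/n)^k-(n-1)w_k\ \le\ 2k^2\gamma^{k-1}/n. \tag{2}$$

This also holds for $k>t$, since then $w_k=0$ and $2t/n\le 2k/n$.

In particular $w_k\le\gamma^k/(n-1)$. So any two given vertices are connected in $F_t$ with probability at most

$$\rho=\sum_{k\ge1}\frac{\gamma^k}{n-1}=O(1/n).$$

The same bound holds for $F_s$ with $s\le t$, so Lemma 3.1(i) gives $P_s-P_{s+1}\le\rho$. Therefore

$$P_t\ \le\ P_{t-k}\ \le\ P_t+k\rho\qquad(k\le t). \tag{3}$$

*Deleting a route.* Call a route $R$ of length $k$ *bad* if it is present and $g_{i_1}\oplus\dots\oplus g_{i_k}\oplus g_{t+1}$ is not the zero function. Labels are independent of rows, so the expected number of bad routes of length $k$ is $b_{k+1}w_k$. Let $F^R$ be $F_t$ with the clauses numbered $i_1,\dots,i_k$ deleted. For a fixed route $R$, the formula $F^R$ is distributed as $F_{t-k}$ and is independent of the event that $R$ is bad.

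Suppose that $F_t$ is true and $F_{t+1}$ is false. By Lemma 3.1 some route $R$ is bad, and $F^R$ is true because it is a subformula of $F_t$. The union bound and (3) give

$$P_t-P_{t+1}\ \le\ \sum_{k\ge1} b_{k+1}w_k\,(P_t+k\rho). \tag{4}$$

Conversely, let $D_R$ be the event that $R$ is bad, $F^R$ is true, and the $k+1$ vertices of $R$ lie in distinct components of $F^R$. On this event, restore the deleted clauses one by one. Each joins two different components, so $F_t$ is true by Lemma 3.1(i), and $F_{t+1}$ is false by Lemma 3.1(ii). Moreover, each restored edge is a bridge of $F_t$ separating $y_1$ from $y_2$, so $R$ is the only present route. The events $D_R$ are therefore disjoint. The two conditions on $F^R$ hold together with probability at least $P_{t-k}-\binom{k+1}2\rho\ge P_t-k^2\rho$. Hence

$$P_t-P_{t+1}\ \ge\ \sum_{k\ge1} b_{k+1}w_k\,(P_t-k^2\rho). \tag{5}$$

The terms containing $\rho$ in (4) and (5) contribute at most $\rho\sum_k k^2w_k=O(n^{-2})$. Finally, (2) gives $\sum_kb_{k+1}w_k=h(t/n)/n+O(n^{-2})$. ∎

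### 3.3 The Distribution Functions

For $0\le c<\frac12$, define

$$H_{m,a}(c)=\exp\Big(-\int_0^c h(u)\,du\Big)=\exp\Big(-\sum_{l\ge2}b_l\frac{(2c)^l}{2l}\Big)$$

and

$$\begin{aligned}
H_0(c)&=\exp(c/2)\,(1-2c)^{1/4},\\
H_\infty(c)&=\exp(c)\,(1-2c)^{1/2},\\
H(c)&=\exp(c)\,(1-2c)^{1/2}(1-4c^2)^{-1/8}.
\end{aligned}$$

All four functions are set equal to 0 for $c\ge\frac12$. The next statement contains Theorem 3.4 of Creignou et al. (2007), where $H_{m,a}$ is called $H_m$.

**Theorem 3.3** *Let $e=2$ and fix $c\ge0$. As $n\to\infty$,*

$$P_{\lfloor cn\rfloor}=H_{m,a}(c)+o(1)$$

*uniformly over all $m\ge a\ge0$. If $c<\frac12$, the error is $O(1/n)$ with a constant depending only on $c$. For $a=0$ the limit is $H_0(c)$. For each fixed $a\ge1$, the transition of* (a,2)-QXOR-SAT *is coarse, and the following hold.*

1. *If $m=a$, the limit is $H(c)$.*
2. *If $m=m(n)\to\infty$, at any speed, the limit is $H_\infty(c)$.*
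3. *If $m\ge a$ is fixed, the limit $H_{m,a}$ is continuous, decreases from 1 to 0, and satisfies $H_\infty<H_{m,a}<H_0$ on $(0,\frac12)$. At all other $c\ge0$ these three functions agree.*

**Proof:** The case $c=0$ is trivial. Let $0<c<\frac12$ and write $f=H_{m,a}$. We have $f'=-hf$. Since $0\le b_l\le1$, the functions $h$, $f'$ and $f''=(h^2-h')f$ are bounded on $[0,c]$ in terms of $c$ alone. For $t<\lfloor cn\rfloor$, Taylor's formula gives

$$f\Big(\frac{t+1}n\Big)=\Big(1-\frac{h(t/n)}n\Big)f\Big(\frac tn\Big)+O(n^{-2}).$$

By Proposition 3.2 with $\gamma=2c$, the sequence $P_t$ satisfies the same recurrence, and $P_0=f(0)=1$. For large $n$ the factor $1-h(t/n)/n$ lies in $[0,1]$, so $|P_t-f(t/n)|$ increases by at most $O(n^{-2})$ at each step. Thus $P_{\lfloor cn\rfloor}=f(c)+O(1/n)$.

We now identify the limit. A sum of labels is zero exactly when its linear part and its constant term both vanish. Hence $b_l=1-r_l/2$, where $r_l=\Pr(A_1\oplus\dots\oplus A_l=0)$. Since $\sum_{l\ge2}(2c)^l/(2l)=-\frac12\ln(1-2c)-c$, we get

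$$H_{m,a}(c)=H_\infty(c)\,\exp\Big(\sum_{l\ge2}r_l\frac{(2c)^l}{4l}\Big). \tag{6}$$

The right side is strictly increasing in each $r_l$. It equals $H_\infty(c)$ when all the $r_l$ are 0. It equals $H_0(c)$ when all are 1, as happens for $a=0$. So $H_\infty\le H_{m,a}\le H_0$ in all cases. For $a\ge1$ the three claims follow from (6):

1. If $m=a$, all the $A_i$ are the same nonzero vector, so $r_l$ is 1 for even $l$ and 0 for odd $l$. The sum in (6) is then $-\frac18\ln(1-4c^2)$.
2. Given $A_1,\dots,A_{l-1}$, at most one value of $A_l$ makes the sum zero. So $r_l\le1/\binom ma$ for every $l$, and the sum in (6) tends to 0 as $m\to\infty$.
3. The event $A_1=A_2$ has positive probability. On it, $A_1\oplus A_2=0$ and $A_1\oplus A_2\oplus A_3\ne0$. Hence $r_2>0$ and $r_3<1$, which gives both strict inequalities. Monotonicity and continuity follow from the definition and, at $\frac12$, from $H_{m,a}\le H_0$.

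Next let $c\ge\frac12$. For each fixed $0<c'<\frac12$ we have, uniformly in $m$ and $a$,

$$P_{\lfloor cn\rfloor}\le P_{\lfloor c'n\rfloor}\le H_0(c')+O(1/n).$$

Letting $n\to\infty$ and then $c'\to\frac12$ shows that $P_{\lfloor cn\rfloor}\to0$ uniformly.

Finally, $0<H_\infty\le H_{m,a}\le H_0<1$ on $(0,\frac12)$. Thus $P_L$ stays bounded away from 0 and 1 for $n/4\le L\le n/3$, however $m$ depends on $n$. The transition is therefore coarse. ∎

## 4. The Case $e\ge3$

In this section $e\ge3$ is fixed, and implied constants depend only on $e$. The difference from the previous case is that short dependencies among the rows are now unlikely. This is a standard first moment estimate (compare Kolchin, 1999), and we include its proof.

**Lemma 4.1** *There is $\delta=\delta(e)\in(0,1)$ such that, with probability $1-O(1/n)$, no nonempty family of at most $\delta n$ of the rows $E_1,\dots,E_{2n}$ sums to zero.*

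**Proof:** Put $K=288e^3$, where $e$ is still the number of ones in a row, and $\delta=1/(4K)$. A single row is nonzero, so consider $2\le k\le\delta n$. If $k$ rows sum to zero, each coordinate they use is used at least twice. They are thus supported in some set of $w=\lfloor ek/2\rfloor\le n$ coordinates. For $k$ given rows this has probability at most

$$\binom nw\Big(\frac wn\Big)^{ek}\le3^w\Big(\frac wn\Big)^{ek-w}\le\Big(\frac{3w}n\Big)^{ek/2}\le\Big(\frac{2ek}n\Big)^{3k/2}.$$

The last step uses $3w\le2ek\le n$ and $e\ge3$. There are $\binom{2n}k\le(6n/k)^k$ choices of rows, so the total for this $k$ is at most

$$(Kk/n)^{k/2}\le(Kk/n)\,2^{2-k}.$$

The sum over $k$ is $O(1/n)$. ∎

The next statement contains Theorem 4.1 of Creignou et al. (2007), together with the sharpness of e-XOR-SAT on which their proof relies.

**Theorem 4.2** *For every fixed $e\ge3$ there is a sequence $L^*=L^*(n)=\Theta(n)$, independent of $m$ and $a$, such that, uniformly over all $m\ge a\ge0$,*

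$$P_L\ge1-n^{-1/8}\quad\text{if }L<L^*,\qquad P_L=O(n^{-1/4})\quad\text{if }L\ge L^*+n^{3/4}.$$

*In particular, $L^*$ is a sharp threshold for both* (a,e)-QXOR-SAT *and* e-XOR-SAT.

**Proof:** Take $n$ large, and let $L^*$ be the least $t$ such that $\Pr(Z_t>0)\ge n^{-1/8}$. Any $n+1$ rows are dependent, so $L^*\le n+1$, and Lemma 4.1 gives $L^*>\delta n$. The bound for $L<L^*$ follows from (1).

Put $M=L^*+\lceil n^{3/4}\rceil\le2n$ and let $L^*<t\le M$. Call an index $i\le t$ *redundant* if $E_i$ lies in the span of the other rows among $E_1,\dots,E_t$. The difference $Z_t-Z_{t-1}$ is 1 if $t$ is redundant and 0 otherwise. All $t$ indices are equally likely to be redundant, so

$$\mathbb E\,Z_t-\mathbb E\,Z_{t-1}=\frac1t\,\mathbb E(\text{number of redundant indices}). \tag{7}$$

Since $t\ge L^*$, with probability at least $n^{-1/8}$ some nonempty family of the first $t$ rows sums to zero. Every index in such a family is redundant. By Lemma 4.1, there are therefore more than $\delta n$ redundant indices with probability at least $n^{-1/8}-O(1/n)\ge\frac12n^{-1/8}$. As $t\le2n$, the quantity (7) is at least $\frac\delta4n^{-1/8}$. Summing over $t$ gives

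$$\mu:=\mathbb E\,Z_M\ \ge\ \tfrac\delta4\,n^{5/8}.$$

Changing one row changes $Z_M$ by at most 1. Because the rows are independent, the martingale $\mathbb E(Z_M\mid E_1,\dots,E_i)$ has increments bounded by 1. These increments are orthogonal, so $\operatorname{Var}Z_M\le M\le2n$. For $L\ge M$, the bound (1) and Chebyshev's inequality now yield

$$P_L\le P_M\le\Pr(Z_M<\mu/2)+2^{-\mu/2}\le\frac{8n}{\mu^2}+2^{-\mu/2}=O(n^{-1/4}).\qquad∎$$

**Remark:** Like the theorem it reproves, Theorem 4.2 identifies the two thresholds without computing their common value. For each $e\ge3$ there is known to be a constant $c_e$ such that $c_en$ is a sharp threshold for e-XOR-SAT, with $c_3\approx0.918$ (Dubois & Mandler, 2002; Pittel & Sorkin, 2016). That result, which we do not reprove, gives $L^*/n\to c_e$.

## 5. Conclusion

Both regimes of (a,e)-QXOR-SAT can be read from the effect of a single new clause. For $e=2$ and a density $c<\frac12$, this clause falsifies a true formula with probability about $h(c)/n$. The probability of truth therefore decays over a linear number of steps, and the universal variables affect only the coefficients of $h$. For $e\ge3$, a dependency involves a positive proportion of the clauses with high probability. Further dependencies then accumulate quickly, and the transition takes $o(n)$ steps whatever the universal variables are.
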